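# On the Cost of Truncation in Distributed Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed kernel regression (DKR) of Xu, Zhang and Li, each local estimator is truncated to the range of the response before the average is taken. This step never increases the error of a local estimator. We determine what it does to their average. For the quadratic loss and the periodic Sobolev kernel of order $s$ in dimension $d$, we find the worst-case generalization error of DKR up to constant factors. With $N$ observations, DKR can attain the minimax rate if and only if the number of machines is $O(N^{\gamma(s)/(2s+d)})$, where
$$
\gamma(s)=\min\Big\{s,\ \min_{q=1,2,\dots}\Big(2q+\frac{2s}{4q+1}\Big)\Big\}.
$$
Without truncation, $\gamma(s)$ is replaced by $2s$, up to a logarithmic factor. Thus the exponent tends to zero instead of one as $s$ grows. For $s>2$, no other truncated linear smoother admits more machines. For the periodized Gaussian kernel, the nearly parametric rate is lost once the number of machines is a positive power of $N$.

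## 1 Introduction

Kernel regression on a large dataset is often carried out by divide and conquer. The $N$ observations are spread over $m$ machines, each machine fits its own $n=N/m$ observations, and the fits are averaged. The saving grows with $m$, so one wants to know how large $m$ can be without a loss of accuracy.

This question is well studied when the local fits are averaged as they stand. Zhang, Duchi and Wainwright [14] proved that averaged kernel ridge regression can be minimax optimal; see also [7, 9]. For a Sobolev space of order $s$ in one dimension, Shang and Cheng [11] identified $N^{2s/(2s+1)}$ as the critical number of machines under a fixed design. Liu, Shang and Cheng [8] reached this number under a random design, up to a logarithm. For Gaussian kernels they allow $m$ to be within logarithmic factors of $N$. In these results, a smoother problem admits more machines.

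The DKR algorithm of Xu, Zhang and Li [13] has one further step. The response lies in $[-M,M]$, and each machine truncates its fit to this interval before the averaging. Truncation is a standard device [4], and it is natural whenever each local output must be a valid prediction, such as a probability. The generalization bound in [13] has a rate governed by $n$ alone. A corollary there gains a factor $m$ if the truncated local estimators are unbiased. The results above do not say how far this hypothesis is from being true, since they rely on linearity in the responses. It is classical that respecting a range can conflict with unbiasedness [5], and that bias limits the benefit of averaging [10]. To our knowledge, the cost of the truncation step has not been determined.

A rough calculation shows what may happen. Let $M=1$, let the local fits have bandwidth $h$, and let the regression function behave like $1-x_1^{2q}$ near $x_1=0$. There a local fit has variance about $\sigma^2=h^{2q}/(nh^d)$. Truncation shifts its mean by about $\sigma$ on the strip $x_1^{2q}\le\sigma$. This gives a squared bias $\sigma^{2+1/(2q)}$, which averaging does not reduce. A flatter contact with the bound means less noise but a wider strip, so the different orders $q$ compete.

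We prove that these terms, and one more, account for the entire cost. For the penalty $\lambda=h^{2s}$, the worst-case error of DKR has the exact order
$$
h^{2s}+\frac1{Nh^d}+\mathcal B(h),\qquad
\mathcal B(h)=\frac1{(nh^d)^2}+\sum_{1\le q<s/2}\Big(\frac{h^{2q}}{nh^d}\Big)^{1+\frac1{4q}},\tag{1}
$$
provided that $nh^d$ exceeds a multiple of $\log n$. Smaller penalties give no polynomial rate at all. It follows that DKR can be minimax optimal with order $N^{\gamma(s)/(2s+d)}$ machines, and not with more. The function $\gamma$ has infinitely many linear pieces and grows only like $2\sqrt s$. Our lower bounds apply to general linear smoothers, so for $s>2$ the limit cannot be raised by another kernel, another spectral filter, or a linear bias correction applied before the truncation.

Section 2 describes the algorithm. Section 3 contains the analysis and the main results. Section 4 evaluates the exponents in examples, and Section 5 concludes.

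## 2 Distributed Kernel Regression

### 2.1 Notations

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$, with Euclidean distance $|x-y|$ and maximum distance $|x-y|_\infty$. Integrals and $\|\cdot\|_2$ refer to Lebesgue measure on $\mathcal X$. For a function $u$ with Fourier coefficients $u_\omega$, put
$$
\|u\|_{(t)}^2=\sum_{\omega\in\mathbb Z^d}\langle\omega\rangle^{2t}|u_\omega|^2,\qquad \langle\omega\rangle=(1+|\omega|^2)^{1/2}.
$$
A kernel $K$ has reproducing kernel Hilbert space $\mathcal H_K$ and norm $\|\cdot\|_K$.

The data are $N$ independent copies of $(X,Y)\sim\rho$. We write $f_\rho(x)=\mathbb E(Y\mid X=x)$ and $\mathcal E(f)=\int(f(x)-y)^2d\rho$. By rescaling we take $M=1$, so the truncation operator is $T(t)=\max\{-1,\min\{1,t\}\}$. We write $t_\pm=\max\{\pm t,0\}$.

### 2.2 The DKR Algorithm

With the quadratic loss and the squared norm penalty, the algorithm of [13] is as follows.

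1. Split the sample at random into segments $S_1,\dots,S_m$ of size $n$.
2. On machine $j$, compute $\hat f_j=T(f_j)$, where
$$
f_j=\arg\min_{f\in\mathcal H_K}\Big\{\frac1n\sum_{(X_i,Y_i)\in S_j}(f(X_i)-Y_i)^2+\lambda\|f\|_K^2\Big\}.
$$
3. Return $\bar f=m^{-1}\sum_j\hat f_j$.

The penalty $\lambda\ge0$ is deterministic. For $\lambda=0$, $f_j$ is the interpolant of minimal norm. For comparison, let $\tilde f=T(m^{-1}\sum_jf_j)$ be the estimator that truncates after averaging.

Let $S_1=\{(X_i,Y_i)\}_{i\le n}$ and $\mathbf X=(X_1,\dots,X_n)$. The first local fit has the form
$$
f_1(x)=\sum_{i=1}^nw_i(x)Y_i,\tag{2}
$$
where the weights are measurable functions of $x$ and $\mathbf X$. We call any rule of this form a *linear smoother*, and we put $L\phi(x)=\sum_iw_i(x)\phi(X_i)$. DKR with a linear smoother means that this rule replaces ridge regression on every machine.

## 3 Risk of DKR

### 3.1 Preliminaries and Assumptions

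We work under the following conditions.

**A1.** $|Y|\le1$ and $\|f_\rho\|_K\le R$, where $R>1$ is fixed.

**A2.** $X$ has a density with values in $[1/D,D]$, where $D\ge1$ is fixed.

**A3.** $K(x,y)=\sum_\omega\langle\omega\rangle^{-2s}e^{2\pi\mathrm i\,\omega\cdot(x-y)}$ for a real number $s>\max\{1,d/2\}$.

Condition A3 gives $\|\cdot\|_K=\|\cdot\|_{(s)}$. Since $\|1\|_K=1$, the requirement $R>1$ lets $f_\rho$ touch the bound on the response. A3 omits the case $d=1$, $1/2<s\le1$. There $T$ does not increase $\|\cdot\|_K$, so $Tf_j=f_j$ and the truncation never acts.

We measure an estimator by its worst-case generalization error
$$
\mathcal R(\bar f)=\sup_\rho\ \mathbb E\,[\mathcal E(\bar f)-\mathcal E(f_\rho)],
$$
the supremum being over all laws that satisfy A1–A2. Under A3 the minimax rate is $N^{-2s/(2s+d)}$. Positive constants $c,C$ may change from line to line and, unless stated otherwise, depend only on $s,d,R,D$. For a bandwidth $h$ we put
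$$
k=nh^d,\qquad h_n=\big(C_0\log(en)/n\big)^{1/d},
$$
where the constant $C_0\ge1$ is fixed in Lemma 1.

### 3.2 Generalization Analysis

By A2, $\mathcal E(\bar f)-\mathcal E(f_\rho)$ is comparable to $\|\bar f-f_\rho\|_2^2$. The machines are independent, so
$$
\mathbb E\|\bar f-f_\rho\|_2^2=\underbrace{\|\mathbb E\hat f_1-f_\rho\|_2^2}_{\text{squared bias}}+\underbrace{m^{-1}\,\mathbb E\|\hat f_1-\mathbb E\hat f_1\|_2^2}_{\text{variance}}.\tag{3}
$$
We bound (3) first from above and then from below.

#### 3.2.1 Upper Bound

In this part A1–A3 hold and $f_1$ is the ridge estimator. Put
$$
\|u\|_n^2=\frac1n\sum_{i=1}^n|u(X_i)|^2,\qquad \|u\|_h^2=\|u\|_2^2+h^{2s}\|u\|_K^2.
$$
For $h\le1$, the Cauchy–Schwarz inequality applied to the Fourier series gives
$$
\|u\|_\infty\le Ch^{-d/2}\|u\|_h.\tag{4}
$$
The first lemma is of a standard kind.

**Lemma 1.** *Let $C_0$ be large enough and $h_n\le h\le1$. There is an event $\Omega$, determined by $\mathbf X$, with $\mathbb P(\Omega^c)\le Cn^{-4s/d}\le C\min\{h^{4s},1/n\}$, on which*
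$$
\|u\|_h^2\le C(\|u\|_n^2+h^{2s}\|u\|_K^2)\tag{5}
$$
*for all complex-valued $u\in\mathcal H_K$. Moreover, for $0\le\lambda\le h^{2s}$ and $t\in\{s,2s\}$,*
$$
\mathbb E\|L\phi-\phi\|_2^2\le Ch^{2t}\|\phi\|_{(t)}^2.\tag{6}
$$

*Proof.* Divide $\mathcal X$ into cubes $\mathcal Q$ of side $\delta\le h$. If $v$ has only frequencies $|\omega|_\infty\le1/\delta$, the Sobolev embedding on each cube gives
$$
\sum_{\mathcal Q}\delta^d\sup_{\mathcal Q}|v|^2\le C\sum_{|\alpha|\le d}\delta^{2|\alpha|}\|\partial^\alpha v\|_2^2\le C\|v\|_2^2.
$$
The two outer expressions are unchanged by a shift of the frequencies. Write $u=\sum_{z\in\mathbb Z^d}u^z$, where $u^z$ contains the frequencies with $\delta\omega\in z+[-\frac12,\frac12)^d$. Apply the last bound to $\nabla u^0$ and to each $u^z$ with $z\ne0$. Since $s>\max\{1,d/2\}$,
$$
\Big(\sum_{\mathcal Q}\delta^d(\operatorname{osc}_{\mathcal Q}u)^2\Big)^{1/2}
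\le C\delta\|u\|_{(1)}+C\sum_{z\ne0}\Big(\frac{\delta}{|z|}\Big)^s\|u^z\|_K\le C\frac\delta h\|u\|_h.
$$
Choose $\delta\asymp h$ so that the right side is at most $\frac12\|u\|_h$. Let $\Omega$ be the event that every cube contains at least $n\delta^d/(2D)$ design points. By Chernoff's bound, $\mathbb P(\Omega^c)\le\delta^{-d}e^{-n\delta^d/(8D)}$, which is at most $Cn^{-4s/d}$ for large $C_0$. On $\Omega$ we have $\|u\|_2^2\le4D\|u\|_n^2+\frac12\|u\|_h^2$, and (5) follows.

Let $e=L\phi-\phi$. For $\lambda>0$, the normal equation gives
$$
\|e\|_n^2+\lambda\|e\|_K^2=-\lambda\langle\phi,e\rangle_K.
$$
For $\lambda=0$ we have $\|e\|_n=0$ and $\|e\|_K^2=-\langle\phi,e\rangle_K$. In both cases $\|e\|_K\le\|\phi\|_K$, which handles $\Omega^c$. On $\Omega$, (5) and $\lambda\le h^{2s}$ give
$$
\|e\|_h^2\le Ch^{2s}|\langle\phi,e\rangle_K|\le Ch^t\|\phi\|_{(t)}\|e\|_h.
$$
This proves (6). ∎

Next we show that the weights are localized, as the theory of equivalent kernels suggests [12]. We use a commutator argument in the spirit of [2]. Put $\kappa=\lfloor2s\rfloor$, and note that $\kappa\ge d$ and $\kappa>s$.

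**Lemma 2.** *Let $\lambda=h^{2s}$ with $h_n\le h\le1$. On $\Omega$, for all $x$ and $i$,*
$$
|w_i(x)|\le Ck^{-1}(1+|X_i-x|/h)^{-\kappa}.
$$

*Proof.* Let $\Lambda$ be the Fourier multiplier with symbol $\langle\omega\rangle^{2s}$. Let $u\in\mathcal H_K$ solve
$$
\frac1n\sum_iu(X_i)\delta_{X_i}+\lambda\Lambda u=\delta_x.\tag{7}
$$
Testing (7) against $f_1$, and the normal equation of $f_1$ against $u$, shows that $w_i(x)=u(X_i)/n$. Testing (7) against $u$ and using (4)–(5) gives $\|u\|_h\le Ch^{-d/2}$.

Put $e_l(y)=e^{2\pi\mathrm i(y_l-x_l)}$ and $\zeta_l=e_l-1$. For a multiplier $A$, let $\nabla_lA$ have symbol $A(\omega-\mathbf e_l)-A(\omega)$, where $\mathbf e_l$ is the $l$th unit vector. Then $\zeta_lAu=A(\zeta_lu)+(\nabla_lA)(e_lu)$. By iteration,
$$
\zeta^\alpha\Lambda u=\sum_{\alpha'\le\alpha}\binom{\alpha}{\alpha'}(\nabla^{\alpha'}\Lambda)(e^{\alpha'}\zeta^{\alpha-\alpha'}u).
$$
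For $|\alpha'|\le\kappa$, the symbol of $\lambda\nabla^{\alpha'}\Lambda$ is bounded in absolute value by
$$
Ch^{2s}\langle\omega\rangle^{2s-|\alpha'|}\le Ch^{|\alpha'|}(1+h^{2s}\langle\omega\rangle^{2s}).
$$
Also, multiplication by $e_l$ is bounded in $\|\cdot\|_h$, uniformly in $h$.

Let $1\le|\alpha|\le\kappa$. Multiply (7) by $\zeta^\alpha$, which removes the right side, and test against $\overline{\zeta^\alpha u}$. By (5),
$$
\|\zeta^\alpha u\|_h^2\le C\sum_{0\ne\alpha'\le\alpha}h^{|\alpha'|}\|\zeta^{\alpha-\alpha'}u\|_h\|\zeta^\alpha u\|_h.
$$
Induction gives $\|\zeta^\alpha u\|_h\le Ch^{|\alpha|-d/2}$, so $\|\zeta^\alpha u\|_\infty\le Ch^{|\alpha|-d}$ by (4). The lemma follows because $\max_l|\zeta_l(y)|\ge c|y-x|$. ∎

For $v,t\ge0$, put $\psi(v,t)=\min\{v,v^2/t^2\}$, with $\psi(v,0)=v$. Since $(\xi-t)_+\le\min\{|\xi|,\xi^2/t\}$, every square integrable random variable $\xi$ satisfies
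$$
(\mathbb E(\xi-t)_+)^2\le\psi(\mathbb E\xi^2,t).\tag{8}
$$
The function $\psi$ increases in $v$, and $\psi(v_1+v_2,t)\le4\psi(v_1,t)+4\psi(v_2,t)$.

The next lemma is the source of the exponents in (1). It uses the van der Corput sublevel estimate [1]: *if $u$ is real and smooth and $|u^{(p)}|\ge a>0$ on an interval, then $|u|\le\epsilon$ on a part of that interval of length at most $C_p(\epsilon/a)^{1/p}$.* Its first step adapts the Glaeser-type argument for the regularity of roots [3].

**Lemma 3.** *Let $q\ge1$ be an integer and $\theta=1-1/(4q)$. For every real trigonometric polynomial $u$ on $\mathcal X$ and every $\delta>0$,*
$$
\int\psi(\delta|\Delta^qu|,|u|)\le C_{q,d}\,\delta^{2-\theta}\|u\|_{(2q+1/\theta)}^\theta.
$$

*Proof.* First let $d=1$. Put $F=u^{(2q)}$ and $\tau=1/\theta\in(1,2)$. We claim that
$$
\int_{\{F\ne0\}}|F|^{\theta-1}|F'|\le C\|F\|_{(\tau)}^\theta.\tag{9}
$$
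Define $U\ge0$ by
$$
U(x)^2=\int_{-1}^1|F'(x+t)-F'(x)|^2|t|^{1-2\tau}dt.
$$
Plancherel's identity gives $\|U\|_2\le C\|F\|_{(\tau)}$. The Cauchy–Schwarz inequality gives
$$
|F(x+t)-F(x)-tF'(x)|\le U(x)|t|^\tau,\qquad|t|\le1.\tag{10}
$$
Since $F$ has mean zero, each component $I$ of $\{F\ne0\}$ is an arc. We may assume $F>0$ on $I$. Let $x\in I$ have distances $t_1,t_2$ from the endpoints, and put $t_0=\min\{t_1,t_2\}$. Applying (10) at both endpoints and eliminating $F'(x)$ gives
$$
F(x)/t_1+F(x)/t_2\le2U(x)|I|^{\tau-1}.
$$
Positivity of $F$ and (10) give $|F'(x)|\le F(x)/t+U(x)t^{\tau-1}$ for $0<t\le t_0$. Taking $t=\min\{t_0,(F(x)/U(x))^\theta\}$, we obtain
$$
F^{\theta-1}|F'|\le2U^\theta+F^\theta/t_0\le4U^\theta(|I|/t_0)^{1-\theta}.
$$
Since $2(1-\theta)<1$, the square of the last factor has integral at most $C|I|$ over $I$. The Cauchy–Schwarz inequality now proves (9).

For $a\in2^{\mathbb Z}$, let $J(a)$ be the number of components of $\{|F|>a/2\}$ that meet $\{|F|\ge a\}$. Each contains an open arc on which $|F|$ stays in $(a/2,a)$ and passes from one end of this interval to the other. These arcs are disjoint, also for different $a$. Hence (9) yields
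$$
\sum_aa^\theta J(a)\le C\|F\|_{(\tau)}^\theta.
$$
On the set $\{a\le|F|<2a\}$ we have
$$
\psi(\delta|F|,|u|)\le C\delta a\sum_{l\ge0}4^{-l}\mathbf 1\{|u|\le2^l\sqrt{\delta a}\}.
$$
By the sublevel estimate on each of the $J(a)$ components, the integral over this set is at most
$$
C\delta a(\delta/a)^{1/(4q)}J(a)=C\delta^{2-\theta}a^\theta J(a).
$$
Summing over $a$ proves the case $d=1$.

For general $d$, the powers $(z\cdot\omega)^{2q}$ with $z\in\mathbb Z^d$ span the homogeneous polynomials of degree $2q$. Thus $\Delta^q$ is a finite linear combination of directional derivatives $\partial_z^{2q}$. For each such $z$, apply the case $d=1$ to $t\mapsto u(x+tz)$ and integrate over $x$. The squared Sobolev norm of this function has average at most $C\|u\|^2_{(2q+\tau)}$, so Jensen's inequality completes the proof. ∎

**Proposition 1.** *Suppose that A1–A3 hold and $\lambda=h^{2s}$ with $h_n\le h\le1$. Then*
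$$
\mathcal R(\bar f)\le C\Big(h^{2s}+\frac1{Nh^d}+\mathcal B(h)\Big),\qquad
\mathcal R(\tilde f)\le C\Big(h^{2s}+\frac1{Nh^d}\Big).
$$

*Proof.* Put $\xi(x)=\mathbf 1_\Omega\sum_iw_i(x)(Y_i-f_\rho(X_i))$, so that $\mathbb E\xi=0$. On $\Omega$ we have $f_1-f_\rho-\xi=Lf_\rho-f_\rho$. Off $\Omega$ we use $\|f_1\|_K^2\le1/\lambda$. Lemma 1 gives
$$
\mathbb E\|f_1-f_\rho-\xi\|_2^2\le Ch^{2s}.\tag{11}
$$
Let $g$ be either of the nonnegative functions $1-f_\rho$ and $1+f_\rho$. Then $\operatorname{var}(Y\mid X)\le1-f_\rho(X)^2\le2g(X)$. By Lemma 2,
$$
\mathbb E\xi(x)^2\le\frac Ck\,G(x),\qquad G(x)=\int_{\mathbb R^d}(1+|z|)^{-2\kappa}g(x+hz)\,dz.\tag{12}
$$
Hence $\mathbb E\|f_1-f_\rho\|_2^2\le C(h^{2s}+1/k)$, and the same holds for $\hat f_1$. Since $mk=Nh^d$, this bounds the variance term in (3), with or without truncation. By (11), the squared bias of $f_1$ is at most $Ch^{2s}$. This proves the claim for $\tilde f$.

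It remains to bound the bias of $\hat f_1$. We have
$$
\mathbb ET(f_\rho+\xi)-f_\rho=\mathbb E(-\xi-(1+f_\rho))_+-\mathbb E(\xi-(1-f_\rho))_+.
$$
Let $u$ be the projection of $g$ on the frequencies $|\omega|\le1/h$. Then
$$
\big\|g-|u|\big\|_2\le\|g-u\|_2\le Ch^s,\qquad\|u\|_{(t)}\le C_t(1+h^{s-t}).
$$
In view of (8), (11), (12) and the Lipschitz property of $T$, it suffices to prove that
$$
\int\psi(G/k,|u|)\le C(h^{2s}+\mathcal B(h)).
$$

The weight in (12) is radial and has a finite moment of order $s$, because $2\kappa>d+s$. Its Fourier transform at $h\omega$ is bounded and equals $\sum_{0\le q<s/2}c_q|h\omega|^{2q}+O(|h\omega|^s)$, by Taylor's formula for the cosine. Therefore
$$
G=\sum_{0\le q<s/2}c_q'h^{2q}\Delta^qu+G_0,\qquad\|G_0\|_2\le Ch^s.
$$
We treat the terms separately. The term $G_0$ contributes at most $Ch^s/k\le C(h^{2s}+k^{-2})$. The term $q=0$ contributes at most $Ck^{-2}$, since $\psi(|u|/k,|u|)\le k^{-2}$. For $q\ge1$, Lemma 3 bounds the contribution by
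$$
C\Big(\frac{h^{2q}}k\Big)^{2-\theta}\big(1+h^{\theta(s-2q)-1}\big)
=C\Big(\frac{h^{2q}}k\Big)^{1+\frac1{4q}}+Ck^{\theta-2}h^{\theta s}.
$$
Finally, $k^{\theta-2}h^{\theta s}\le k^{-2}+h^{2s}$. ∎

#### 3.2.2 Lower Bound

In this part $X$ is uniform and $f_1$ is an arbitrary linear smoother. Define
$$
W(x)=\sum_iw_i(x),\qquad Q(x)=\sum_iw_i(x)^2,\qquad\Gamma(x)=\{Q(x)\le36,\ |W(x)-1|<1\},
$$
$$
b=\sup_\rho\|\mathbb E\hat f_1-f_\rho\|_2,\qquad V=\int\mathbb E\min\{1,Q(x)\}\,dx.
$$
The supremum is over the laws with uniform $X$ that satisfy A1. Note that $\int\mathbb E\mathbf 1_\Gamma Q\le36V$. We often omit the argument $x$. The symbol $\beta$ denotes a nonnegative function of $x$ with $\|\beta\|_2\le Cb$; it may change from line to line.

Lemma 4 and Proposition 2 need only the following weakening of A3.

**A3′.** $K(x,y)=\sum_\omega\mu_\omega e^{2\pi\mathrm i\,\omega\cdot(x-y)}$, where the $\mu_\omega=\mu_{-\omega}>0$ are summable and $\mu_0=1$.

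**Lemma 4.** *We have $\mathcal R(\bar f)\ge\max\{b^2,cV/m\}$ and $\mathbb P(\Gamma^c)\le\beta$. If $0\le g\le1$ and $\|1-g\|_K\le R$, then*
$$
\mathbb E\min\{1,|L(1-g)-1|\}\le2g+\beta.\tag{13}
$$
*In particular, $\mathbb E\min\{1,|W-1|\}\le\beta$.*

*Proof.* Checking the cases $t\ge1$, $|t|<1$ and $t\le-1$ shows that
$$
\min\{1,|t-1|\}\le2(1-T(t))+2T(t/2)-T(t).
$$
Take $t=L(1-g)$ and use the noiseless laws $Y=1-g(X)$ and $Y=(1-g(X))/2$. This gives (13).

Let $\varepsilon_i$ be independent random signs and $Z=\sum_iw_i\varepsilon_i$. The Paley–Zygmund inequality gives $\mathbb P(Z^2\ge Q/4\mid\mathbf X)\ge3/16$. For the law $Y=\varepsilon$, the variance term in (3) is therefore at least $cV/m$. The bound $\mathcal R(\bar f)\ge b^2$ is immediate from (3).

For the law $Y=(1+\varepsilon)/2$ we have $f_1=(W+Z)/2$. Replacing $W$ by $1$ changes $\mathbb E\hat f_1$ by at most $\beta$. By the symmetry of $Z$,
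$$
\beta\ge\mathbb E\Big[1-T\Big(\frac{1+|Z|}2\Big)-T\Big(\frac{1-|Z|}2\Big)\Big]\ge\mathbb P(|Z|\ge3)\ge\frac3{16}\mathbb P(Q>36).
$$
Since also $\mathbb P(|W-1|\ge1)\le\beta$, we get $\mathbb P(\Gamma^c)\le\beta$. ∎

The next proposition identifies two causes of bias: negative weights, and weights placed at some distance from $x$.

**Proposition 2.** *Let $\nu\ge1$, $0<\eta\le1$ and $0<r\le1/2$. Let $I(x)$ be a set of at most $\nu$ indices, determined by $x$ and $\mathbf X$, which is empty off $\Gamma(x)$. Suppose that $|X_i-x|_\infty\ge r$ for $i\in I(x)$, and that*
$$
\int\mathbb E\sum_{i\in I(x)}|w_i(x)|\,dx\ge\eta.\tag{14}
$$

*(a) If $w_i(x)<0$ for all $i\in I(x)$, then $b\ge c\eta^3/\nu$.*

*(b) If $q\ge1$ is an integer and $V\nu r^{2q}\le1$, then*
$$
b\ge c\,\sigma^{1+\frac1{4q}},\qquad\sigma=\frac{r^{2q}}{\sqrt{1+\nu r^{2q}}},
$$
*where $c$ depends only on $\eta,q,d,K,R$.*

*Proof.* Let $B_i$ be independent Bernoulli variables with mean $p$, independent of $\mathbf X$. We use the inequality $\min\{t_+,2\}\ge t_+-t^2/8$.

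(a) Take $p=\eta/(8\nu)$, $a=\eta/20$ and $Y_i=1-aB_i$. Then $f_\rho=1-ap$ and $f_1=W-aZ$, where $Z=\sum_iw_iB_i$. By Lemma 4,
$$
ap+\beta\ge\mathbb E[1-T(1-aZ)]=\mathbb E\min\{aZ_+,2\}\ge\mathbb E\mathbf 1_\Gamma(aZ+aZ_--a^2Z^2/8).
$$
Here $\mathbb E\mathbf 1_\Gamma Z=p\,\mathbb E\mathbf 1_\Gamma W\ge p-\beta$. On $\Gamma$ we have $\mathbb E(Z^2\mid\mathbf X)\le pQ+p^2W^2\le40p$. Therefore
$$
a\,\mathbb E\mathbf 1_\Gamma Z_-\le5a^2p+\beta.\tag{15}
$$
Put $A=\sum_{i\in I}|w_i|$, and let $E$ be the event that $B_i=1$ for some $i\in I$. On $\Gamma$,
$$
\mathbb E(Z_-\mid\mathbf X)\ge\mathbb E(-Z\mathbf 1_E\mid\mathbf X)=pA-\mathbb P(E\mid\mathbf X)\,p(W+A)\ge pA-p^2\nu(2+A).
$$
The last expression is at least $7pA/8-p\eta/4$. By (14), $\int\mathbb E\mathbf 1_\Gamma Z_-\ge p\eta/2$. Integrating (15) gives $Cb\ge ap\eta/4$, as required.

(b) After relabelling the coordinates, (14) holds with $\eta/d$ in place of $\eta$ for the smaller set $I'(x)=\{i\in I(x):|X_{i1}-x_1|\ge r\}$. Take $p=r^{2q}$. For $z\in\mathbb R/\mathbb Z$ and a small constant $a>0$, define
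$$
g_z(y)=a\sin^{2q}(\pi(y_1-z)),\qquad\varepsilon_i=a(p-B_i)\mathbf 1\{|X_{i1}-z|\ge r/2\},
$$
and let $Y_i=1-g_z(X_i)+\varepsilon_i$. Wherever noise is present we have $g_z\ge ap$, so $Y_i\le1$. For small $a$ this law satisfies A1, with $f_\rho=1-g_z$.

Put $\xi=\sum_iw_i\varepsilon_i$, so that $f_1=L(1-g_z)+\xi$. By (13), replacing $L(1-g_z)$ by $1$ changes $\mathbb E\hat f_1$ by at most $4g_z+\beta_z$. Here $\|\beta_z\|_2\le Cb$ for every $z$. Hence
$$
5g_z+\beta_z\ge\mathbb E[1-T(1+\xi)]=\mathbb E\min\{\xi_-,2\}\ge\mathbb E\mathbf 1_\Gamma\xi_--a^2p\,\mathbb E\mathbf 1_\Gamma Q/8.\tag{16}
$$
If $|x_1-z|\le r/2$, every index in $I'(x)$ carries noise. The Marcinkiewicz–Zygmund and Cauchy–Schwarz inequalities give
$$
\mathbb E(\xi_-\mid\mathbf X)=\tfrac12\mathbb E(|\xi|\mid\mathbf X)
\ge ca\,\mathbb E\Big[\Big(\sum_{I'}w_i^2B_i\Big)^{1/2}\Bigm|\mathbf X\Big]
\ge ca\,\mathbb E\Big[\frac{\sum_{I'}|w_i|B_i}{(\sum_{I'}B_i)^{1/2}}\Bigm|\mathbf X\Big],
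$$
with $0/0=0$. In the $i$th summand, condition on $B_i=1$ and apply Jensen's inequality. This bounds the right side below by $ca\sigma\sum_{I'}|w_i|$.

Now let $\ell\le r/2$, and average (16) over the pairs $(x,z)$ with $|x_1-z|\le\ell$. Under this average $x$ is uniform, so
$$
5a(\pi\ell)^{2q}+Cb\,\ell^{-1/2}\ge ca\sigma\eta/d-5a^2pV.
$$
Since $V\le1$ and $V\nu p\le1$, we have $pV\le\sqrt2\,\sigma$. Fix $a$ so small that the right side is at least $ca\sigma\eta/(2d)$. Then take $\ell=c'\sigma^{1/(2q)}$ with $c'\le1/2$ small; this is allowed because $\sigma\le r^{2q}$. We obtain $b\ge c\sigma\sqrt\ell$, which is the claim. ∎

It remains to find the sets $I(x)$. We use Korovkin's observation that a positive linear operator cannot approximate to an order higher than two [6]. From here on A3 is assumed again.

Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that is supported in $[-1,1]^d$ and equals one on $[-\frac12,\frac12]^d$. For $H\le1/4$ and $z\in\mathcal X$, consider the test functions
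$$
\phi(y)=(\chi P)\Big(\frac{y-z}H\Big),\qquad P(u)\in\{1,u_1,\dots,u_d,|u|^2\}.\tag{17}
$$
They satisfy $\|\phi\|_\infty\le d$ and $\|\phi\|_{(t)}\le C_tH^{d/2-t}$ for $t\ge0$. Let $n_x$ be the number of design points with $|X_i-x|_\infty\le2H$, and put $\Theta(x)=\Gamma(x)\cap\{n_x\le\nu\}$. Write "avg" for the average over the pairs $(x,z)$ with $|x-z|_\infty\le H/2$, and define
$$
\Xi=\max_P\ \operatorname{avg}\big|\mathbb E[\mathbf 1_{\Theta(x)}L\phi(x)]-\phi(x)\big|.
$$

**Lemma 5.** *There is $c_*=c_*(d)\in(0,1)$ with the following property. If $r\le H\le1/4$, $Vnr^d\le c_*$ and $\Xi\le c_*(r/H)^2$, then there are sets $I(x)$ as in Proposition 2(a), with $\eta=c_*(r/H)^2$.*

*Proof.* The function $\varphi(y)=\chi((y-z)/H)(r^2-|y-x|^2)/H^2$ is a combination of the functions (17), with bounded coefficients that depend only on $(x,z)$. Its value at $x$ is $(r/H)^2$. Hence
$$
\operatorname{avg}\,\mathbb E\,\mathbf 1_\Theta\sum_iw_i\varphi(X_i)\ge(r/H)^2-C\Xi.
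$$
By the Cauchy–Schwarz inequality,
$$
\int\mathbb E\,\mathbf 1_\Gamma\sum_{|X_i-x|_\infty<r}|w_i|\le\big(36\,Vn(2r)^d\big)^{1/2}.\tag{18}
$$
At these nearby points $|\varphi|\le d(r/H)^2$, so for small $c_*$ they contribute at most $\frac14(r/H)^2$. At all other points $-3d\le\varphi\le0$, so only negative weights can contribute positively. Take
$$
I(x)=\{i:\ w_i(x)<0,\ r\le|X_i-x|_\infty\le2H\}
$$
on $\Theta(x)$, and $I(x)=\emptyset$ otherwise. Then $3d\int\mathbb E\sum_I|w_i|\ge\frac12(r/H)^2$ for small $c_*$. ∎

**Lemma 6.** *For ridge regression with $0\le\lambda\le h^{2s}$ and $h_n\le h\le1$,*
$$
\Xi\le C\big[(h/H)^{2s}+b+nH^d/\nu\big].\tag{19}
$$
*For every linear smoother, $b\ge cn^{-s/d}$ and*
$$
\Xi\le C\big[bH^{-s}+H^{s-d/2}\nu V+(1+nH^d)\sqrt{V/\nu}\,\big].\tag{20}
$$

*Proof.* We have $\Xi\le\max_P\operatorname{avg}\mathbb E|L\phi-\phi|+d\int\mathbb P(\Theta^c)$. So (19) follows from (6) with $t=2s$, Lemma 4 and Markov's inequality.

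For a general smoother, put $a=cH^{s-d/2}$, so that the noiseless law $Y=a\phi(X)$ satisfies A1. Then
$$
\operatorname{avg}|a^{-1}\mathbb ET(aL\phi)-\phi|\le CbH^{-s}.
$$
Since $|L\phi|\le d\sqrt{n_xQ}$ and $|T(t)-t|\le t^2$,
$$
|a^{-1}T(aL\phi)-\mathbf 1_\Theta L\phi|\le a^{-1}\mathbf 1_{\Gamma^c}+\mathbf 1_\Gamma\big(ad^2\nu Q+d\,n_x\sqrt{Q/\nu}\,\big).
$$
Take expectations and averages, and use $\mathbb En_x^2\le C(1+nH^d)^2$. This gives (20).

Finally, take $P=1$. On $\Gamma$ we have $|L\phi|\le6(\sum_i\phi(X_i)^2)^{1/2}$, so $a\phi\le6a\sqrt n\|\phi\|_2+\beta$. If $H$ is a small multiple of $n^{-1/d}$, this forces $\beta\ge a/2$ on a cube of side $H$. Hence $b\ge cH^s$. ∎

### 3.3 Generalization Bound of DKR

We can now determine the risk of DKR.

**Theorem 1** (Generalization Error). *Suppose that A1–A3 hold, and write $\lambda=h^{2s}$.*

*(a) If $h_n\le h\le1$, then, uniformly in $n$, $m$ and $h$,*
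$$
\mathcal R(\bar f)\asymp h^{2s}+\frac1{Nh^d}+\frac1{(nh^d)^2}+\sum_{1\le q<s/2}\Big(\frac{h^{2q}}{nh^d}\Big)^{1+\frac1{4q}}.
$$

*(b) For every other $\lambda\ge0$ and every $m$, we have $\mathcal R(\bar f)\ge c(\log(en))^{-C}$.*

*Proof.* The upper bound in (a) is Proposition 1.

We first show that $b\ge c\min\{1,h\}^s$ for every $h>0$. Let $F=\lceil3/h\rceil$ and $\phi(y)=cF^{-s}\cos(2\pi Fy_1)$, and take $Y=\phi(X)$. By the proof of Lemma 1, $\|L\phi\|_K\le2\|\phi\|_K$. So for small $c$, A1 holds and no truncation occurs. Comparison with the zero function gives $\lambda\|L\phi\|_K^2\le\|\phi\|_\infty^2=2\|\phi\|_2^2$. Therefore
$$
\Big|\int\phi\,L\phi\Big|\le\sqrt2\,(Fh)^{-s}\|\phi\|_2^2\le\tfrac12\|\phi\|_2^2,
$$
and $b\ge\frac12\|\phi\|_2$, as claimed.

(a) All terms on the right side are bounded. By the previous step, we may therefore assume that $b$ and $h$ are smaller than any given constant. Lemmas 1 and 2 give $V\le C/k$. Take $r=c_1h$, with $c_1\le1$ so small that $Vnr^d\le c_*$. Take $H=A_1h$ and $\nu=A_2k$. By (19),
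$$
\Xi\le C(A_1^{-2s}+b+A_1^d/A_2).
$$
Since $s>1$, this is at most $c_*(c_1/A_1)^2$ if we choose $A_1$ large, then $A_2$ large, and $b$ is small. Lemma 5 provides sets $I(x)$ with $\eta$ constant.

By (14) and the Cauchy–Schwarz inequality, $\eta^2\le36V\nu$. Thus $V/m\ge c/(Nh^d)$. Proposition 2(a) gives $b^2\ge ck^{-2}$. For small $h$ we have $V\nu r^{2q}\le1$, so Proposition 2(b) applies. If $kh^{2q}\ge1$, then $\sigma^2\ge ch^{2q}/k$, and hence
$$
b^2\ge c(h^{2q}/k)^{1+1/(4q)}.
$$
If $kh^{2q}<1$, the $q$th term is at most $k^{-2}$. Lemma 4 now completes the proof of (a).

(b) The case $h>1$ follows from the first step. For bounded $n$, use the bound $b\ge cn^{-s/d}$ of Lemma 6. So let $h<h_n$ with $n$ large, and take
$$
r=(c_*/n)^{1/d},\qquad H=h_n(\log n)^{2/(s-1)},\qquad\nu=nH^d(H/r)^3.
$$
Then $Vnr^d\le c_*$, and both $H/r$ and $\nu$ are bounded by powers of $\log n$. Inequality (19), applied with $h_n$ in place of $h$, gives $\Xi\le Cb+o((r/H)^2)$. So either $b\ge c(r/H)^2$, or Lemma 5 and Proposition 2(a) give $b\ge c(r/H)^6/\nu$. ∎

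The first two terms in Theorem 1(a) are those of ridge regression on the whole sample. The others are due to the position of the truncation step, since Proposition 1 shows that $\tilde f$ does not have them. They determine how many machines DKR can use.

**Theorem 2** (Number of Machines). *Suppose that A1–A3 hold and $N\to\infty$. Put*
$$
m_N=N^{\gamma(s)/(2s+d)},\qquad\gamma(s)=\min\Big\{s,\ \min_{q\ge1}\Big(2q+\frac{2s}{4q+1}\Big)\Big\}.
$$

*(a) There are penalties $\lambda=\lambda_N\ge0$ with $\mathcal R(\bar f)=O(N^{-2s/(2s+d)})$ if and only if $m=O(m_N)$. In that case one may take $\lambda=N^{-2s/(2s+d)}$.*

*(b) Let $s>2$. If DKR with any sequence of linear smoothers satisfies $\mathcal R(\bar f)=O(N^{-2s/(2s+d)})$, then $m=O(m_N)$.*

*Proof.* Suppose that $h\asymp N^{-1/(2s+d)}$, so that $1/k\asymp mh^{2s}$. Then $k^{-2}=O(h^{2s})$ if and only if $m=O(h^{-s})$. The $q$th term of $\mathcal B(h)$ is $O(h^{2s})$ if and only if $m=O(h^{-2q-2s/(4q+1)})$. The indices $q\ge s/2$ do not affect $\gamma(s)$. Therefore
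$$
\mathcal B(h)=O(h^{2s})\iff m=O(m_N).\tag{21}
$$

(a) If $m=O(m_N)$ and $h=N^{-1/(2s+d)}$, then $k\ge ch^{-s}$, so $h\ge h_n$ for large $N$. Theorem 1(a) and (21) give the rate. Conversely, suppose that the rate holds. Theorem 1(b) forces $h_n\le h\le1$ for large $N$. The first two terms in Theorem 1(a) then force $h\asymp N^{-1/(2s+d)}$, and (21) applies.

(b) Put $h=N^{-1/(2s+d)}$. Constants may now depend on the constant in the assumed rate. Lemma 4 and $V\le1$ give $b\le Ch^s$ and $V\le C/(1+k)$. Take $r=c_1h$ with $c_1$ small, $H=A_1h$ and $\nu=A_2(1+k)$. Then $Vnr^d\le c_*$, and by (20),
$$
\Xi\le C\big[A_1^{-s}+A_2(A_1h)^{s-d/2}+A_1^dA_2^{-1/2}\big].
$$
Since $s>2$, this is at most $c_*(c_1/A_1)^2$ if we choose $A_1$, then $A_2$, and then $N$ large. Lemma 5 and Proposition 2(a) give $b\ge c/(1+k)$, so $k\ge ch^{-s}$ for large $N$. For $1\le q<s/2$ and large $N$, we then have $kh^{2q}\ge1$ and $V\nu r^{2q}\le1$. Together with Proposition 2(b), this yields $\mathcal B(h)\le Cb^2\le Ch^{2s}$. Now apply (21). ∎

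The exponent $\gamma(s)/(2s+d)$ tends to zero as $s\to\infty$. The following corollary treats the limiting situation. It includes the periodized form of the Gaussian kernel used in the experiments of [13], for which $\mu_\omega=e^{-c|\omega|^2}$.

**Corollary 1.** *Suppose that A1, A2 and A3′ hold. If DKR with any sequence of linear smoothers satisfies $\mathcal R(\bar f)\le N^{-1+o(1)}$, then $m=N^{o(1)}$.*

*Proof.* Fix $0<\epsilon<1$ and an integer $q\ge d$. For large $N$, Lemma 4 gives $b^2\le N^{\epsilon-1}$ and $V\le CN^\epsilon/n$. Take $\nu=n$ and $r=cN^{-\epsilon/d}$, so that the right side of (18) is at most $1/4$. Let $I(x)=\{i:|X_i-x|_\infty\ge r\}$ on $\Gamma(x)$, and $I(x)=\emptyset$ otherwise.

Since $\int\mathbb E\mathbf 1_\Gamma W\ge1-Cb$, condition (14) holds with $\eta=1/2$ for large $N$. Also $Vnr^{2q}\le1$ and $\sigma^2\ge r^{4q}/(2n)$. Proposition 2(b) gives
$$
N^{\epsilon-1}\ge c\,r^{4q+1}n^{-1-1/(4q)},
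$$
with $c$ independent of $N$. Hence
$$
\limsup_{N\to\infty}\frac{\log m}{\log N}\le\epsilon+\frac{(4q+1)\epsilon}d+\frac1{4q}.
$$
Let $\epsilon\to0$, and then $q\to\infty$. ∎

Without truncation, kernels with Gaussian eigenvalue decay keep the nearly parametric rate with $m=N^{1-o(1)}$ machines [8, 14].

## 4 Numerical Illustration

The values in this section are computed from the results above; they are not simulations. The first pieces of $\gamma$ are
$$
\gamma(s)=\begin{cases}s,&s\le10/3,\\2+2s/5,&10/3\le s\le45/4,\\4+2s/9,&45/4\le s\le117/4.\end{cases}
$$
On the first piece, a least favourable regression function is a constant just below the bound. On the later pieces, it touches the bound to order $2,4,6,\dots$. For large $s$ we have $\gamma(s)=2\sqrt s-\frac12+o(1)$.

The table gives the exponent of the admissible number of machines for $d=1$. The first row ignores a logarithmic factor.

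| $s$ | 2 | 5 | 10 | 20 | 100 |
|---|---|---|---|---|---|
| Average, then truncate ($\tilde f$) | 0.800 | 0.909 | 0.952 | 0.976 | 0.995 |
| Truncate, then average ($\bar f$) | 0.400 | 0.364 | 0.286 | 0.206 | 0.097 |

Theorem 1 also shows what an unlimited supply of machines of size $n$ can achieve. For $d\ge2$ and $s>2$, the term $q=1$ gives $\mathcal R(\bar f)\ge cn^{-5/4}$ for all $m$ and $\lambda$. For $d=1$ and $s\ge10/3$, the infimum of $\mathcal R(\bar f)$ over $m$ and $\lambda$ has order $n^{-20/13}$, whatever the value of $s$; it is reached at $h\asymp n^{-3/13}$. In contrast, $\tilde f$ attains $O((\log n/n)^{2s/d})$.

## 5 Conclusion

We have determined the worst-case risk of DKR, including its truncation step, for the quadratic loss and periodic Sobolev kernels. DKR is minimax optimal with polynomially many machines. However, the exponent is at most half of that for plain averaging, and it vanishes as the smoothness grows. The loss comes from regression functions that approach the bound on the response, and it disappears if the truncation is postponed until after the average.

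Our results concern the torus. On a domain with a boundary, contacts of odd order become possible and may change the exponent. That case, and the other losses and penalties allowed in [13], remain open.
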